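# $k$-step shape estimators based on spatial ranks: arbitrary dynamics, non-convergence and hardness in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine equivariant shape estimator based on spatial ranks is computed by a fixed-point iteration, whose iterates are the $k$-step rank estimators. Taskinen, Sirkiä and Oja (2010) left its convergence open. We show that the iteration can imitate any $C^1$ vector field that points into the unit ball along its boundary. For each such field there are a dimension and a weakly open set of distributions for which, from every starting value, certain diagonal log-ratios of the iterates eventually follow the flow, to a prescribed accuracy over time windows of prescribed length. In some large dimension there is a finite normal mixture whose large samples have exactly one rank shape estimate, although the iteration fails to converge from almost every starting value and from the sample covariance matrix. When the dimension is part of the input, solving the estimating equation to accuracy $n^{-\varepsilon}$ is PPAD-hard for every $\varepsilon>0$, even for data in general position that have an exact solution.

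*Key words:* Affine equivariance, fixed-point iteration, PPAD, shape matrix, spatial rank

## 1. Introduction and some notations

A shape matrix is a symmetric positive definite $p\times p$ matrix with trace $p$. The spatial sign of $\mathbf x\neq\mathbf 0$ is $\mathbf S(\mathbf x)=\mathbf x/\|\mathbf x\|$, and $\mathbf S(\mathbf 0)=\mathbf 0$. Given observations $\mathbf x_1,\dots,\mathbf x_n$ and a shape matrix $V$, put $\mathbf z_i=V^{-1/2}\mathbf x_i$. The spatial rank covariance matrix (Visuri et al., 2000) of these points is
$$\widehat C(V)=\mathrm{ave}_i\{\mathbf R_i\mathbf R_i^T\},\qquad \mathbf R_i=\mathrm{ave}_j\{\mathbf S(\mathbf z_i-\mathbf z_j)\}.$$
The rank shape estimate (Oja and Randles, 2004; Sirkiä et al., 2009) solves
$$p\,\widehat C(V)/Tr(\widehat C(V))=I_p. \tag{1}$$
It is computed by repeating the step
$$V\leftarrow V^{1/2}\,\widehat C(V)\,V^{1/2} \tag{2}$$
and rescaling to trace $p$.

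Replacing the ranks by the signs of pairwise differences gives the estimator of Dümbgen (1998), whose computation is well understood. For $n>p+1$ points in general position, its iteration is a convergent instance of the algorithm of Tyler (1987). Its equation can be solved to any accuracy in polynomial time (Diakonikolas et al., 2021; see also Jambulapati et al., 2025). For Tyler's iteration on elliptical samples, convergence rates are known (Franks and Moitra, 2020; Lau and Ramachandran, 2025).

Taskinen et al. (2010) found that signs and ranks behave almost identically in the elliptical model. Both iterations reduce the influence of the starting value by the factor $2/(p+2)$ per step, and their efficiencies nearly coincide. They observed that (2) converges in practice but had no proof, and this was one of their reasons for stopping after $k$ steps.

We show that the similarity ends outside the elliptical model. In a suitable dimension, the iteration (2) can approximately follow any $C^1$ vector field that points into a ball (Theorem 1). It can fail to converge from almost every start even when (1) has a unique solution (Theorem 2). Changing the algorithm is unlikely to help in the worst case, since solving (1) approximately is PPAD-hard when $p$ is allowed to grow (Theorem 3).

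The proofs build an analogue circuit out of point configurations. Embedding an arbitrary flow in a restricted class of systems is an idea of Smale (1976), and Funahashi and Nakamura (1993) proved such a result for neural networks. Isolating the stages of a circuit by buffers is standard in electronics. The new part is that spatial ranks supply all the components, and that these can be combined in one data set with control over every shape matrix.

Coordinates are numbered $0,\dots,p-1$, with unit vectors $\mathbf e_a$. We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the Euclidean and spectral norms, $\mathrm{cond}(V)$ for the condition number, and $|\mathbf y|_V=(\mathbf y^TV^{-1}\mathbf y)^{1/2}$. The correlations of $V$ are the numbers $V_{ab}/(V_{aa}V_{bb})^{1/2}$ with $a\ne b$. The letter $C$ denotes absolute constants.

Section 2 gives the basic properties of the iteration. The main results are stated in Sections 3 and 4, and the construction behind them is described in Section 5. Section 6 discusses their scope. The proofs are collected in the Appendix.

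## 2. The iteration based on spatial rank vectors

For independent $\mathbf x_1,\mathbf x_2,\mathbf x_3\sim F$, let
$$T_F(V)=E\left[\frac{(\mathbf x_1-\mathbf x_2)(\mathbf x_1-\mathbf x_3)^T}{|\mathbf x_1-\mathbf x_2|_V\,|\mathbf x_1-\mathbf x_3|_V}\right], \tag{3}$$
with $\mathbf 0/0=\mathbf 0$. At an empirical distribution this is the right-hand side of (2).

**Definition 1.** Put $\bar T_F=p\,T_F/Tr(T_F)$. The $k$-step rank functional with starting value $V_0$ is $V_k=\bar T_F(V_{k-1})$. A *solution* is a fixed point of $\bar T_F$.

Let $t(V)$ be the kernel in (3) averaged over the permutations of the three points. Write their sides as $\mathbf y_1,\mathbf y_2,\mathbf y_3$, with sum zero, and put $l_i=|\mathbf y_i|_V$. For distinct points,
$$t(V)=\frac16\sum_{i=1}^3\frac{l_1+l_2+l_3-2l_i}{l_1l_2l_3}\,\mathbf y_i\mathbf y_i^T. \tag{4}$$
For the triple $(\mathbf 0,\mathbf 0,\mathbf y)$ we have $3t(V)=\mathbf y\mathbf y^T/|\mathbf y|_V^2$.

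A triple is called *$\zeta$-thin along* a unit vector $\mathbf y$ if, after a permutation, a translation and multiplication by a nonzero scalar, its points are within distance $\zeta$ of $\mathbf 0,\mathbf 0,\mathbf y$. These operations do not change $t$.

**Lemma 1.** *Let $0<\zeta\le1/10$.*

*(a) We have $0\preceq t(V)\preceq V$. On $\|H\|\le1/2$, the first two derivatives of $H\mapsto V^{-1/2}t(V^{1/2}(I_p+H)V^{1/2})V^{-1/2}$ are bounded by $C$.*

*(b) If $\|V\|=1$ and each point is moved by at most $\zeta$ times the diameter of the triple, then $t$ and its derivative in $V$ change by at most $C\,\mathrm{cond}(V)^C\zeta$.*

*(c) Let the triple be $\zeta$-thin along $\mathbf y$. If $V\succeq I_p$, then $3t(V)\succeq\mathbf y\mathbf y^T-C\zeta I_p$. If $V\preceq I_p$, then $3t(V)\preceq\mathbf y\mathbf y^T+C\zeta I_p$. In the last bound, $\mathbf y\mathbf y^T$ may be halved if both long sides of the rescaled triple have $l_i^2\ge2$.*

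For a distribution $G$ and $V=\mathrm{diag}(e^{\theta_a})$, define
$$r_b^G(\theta)=[T_G(V)]_{bb}/V_{bb}\in[0,1],\qquad q_a=e^{-\theta_a}.$$
The function $r^G_b$ depends only on the differences of the $\theta_a$. If $G$ is uniform on $\{\mathbf 0,\mathbf y\}$, then
$$4r_b^G(\theta)=q_by_b^2\Big/\sum_aq_ay_a^2. \tag{5}$$

The corresponding function for signs is a mixture of the functions (5). Its Jacobian matrix is therefore symmetric, with nonnegative off-diagonal entries. The next two lemmas show that ranks have neither property. First, one coordinate can act on another with almost no reaction.

**Lemma 2.** *Let $N\ge3$. Let $G$ put mass $s$ at $\mathbf e_b$ and spread the rest evenly over $\pm\mathbf e_a,\dots,\pm N\mathbf e_a$. With $\Delta=\theta_b-\theta_a$,*
$$\frac{N^2\,r_b^G}{s\log^2N}=\mathrm{const}-\alpha_1(\Delta)+O(sN^2),\qquad \frac{N^2\,r_a^G}{s\log^2N}=\mathrm{const}+\alpha_2(\Delta)+O(sN^2).$$
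*The remainder bounds hold uniformly in $\theta$, also for first derivatives. The functions $\alpha_1,\alpha_2$ are increasing on $\mathbb R$ and vanish at zero. On $[-1,1]$ they satisfy $1/C\le\alpha_1'\le C$ and $\alpha_2'\le C/\log N$.*

Second, the action can have the opposite sign.

**Lemma 3.** *There is a distribution $G^*$ on finitely many rational points of $\mathbb R^3$, with axes $a,b,c$, such that $\partial r_b^{G^*}/\partial\theta_a<0$ at $\theta=0$.*

## 3. Limiting behaviour of the $k$-step rank estimators

For $d<p$, write
$$\xi(V)=\big(\log(V_{11}/V_{00}),\dots,\log(V_{dd}/V_{00})\big)^T.$$

**Theorem 1.** *Let $f$ be a $C^1$ vector field on $\mathbb R^d$ with $\xi^Tf(\xi)<0$ for $\|\xi\|=1$, and let $\varphi_s$, $s\ge0$, be its flow on the unit ball. Let $\varepsilon,\tau>0$. Then there are a dimension $p$, a number $0<h<\varepsilon$ and a nonempty weakly open set $\mathcal N$ of distributions on $\mathbb R^p$ with the following property. For every $F\in\mathcal N$, every starting value and all sufficiently large $k$, we have $\|\xi(V_k)\|\le1$ and*
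$$\|\xi(V_{k+j})-\varphi_{jh}(\xi(V_k))\|\le\varepsilon\qquad\text{whenever }0\le jh\le\tau.$$
*There is also an open set $\mathcal V$ of starting values, independent of $F$ and mapped by $\xi$ onto the open unit ball, from which this holds for all $k\ge0$.*

Since $\mathcal N$ is weakly open, it contains distributions with smooth positive densities. With probability one it also contains the empirical distributions of all sufficiently large samples from them. The phenomenon is thus not caused by ties or by points on a common hyperplane, and it survives sufficiently small contamination.

A field with an attracting cycle answers the convergence question.

**Theorem 2.** *For some $p$ there is a finite mixture of nondegenerate $p$-variate normal distributions such that, with probability one, the following hold for all sufficiently large samples from it.*

*(a) Equation (1) has exactly one solution.*

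*(b) The iteration (2) fails to converge from Lebesgue almost every starting value.*

*(c) It fails to converge when started from the sample covariance matrix.*

## 4. Computational complexity

The class PPAD (Papadimitriou, 1994) contains the problems of computing approximate Brouwer fixed points and Nash equilibria. Problems that are hard for it are not believed to have polynomial-time algorithms.

**Theorem 3.** *For every fixed $\varepsilon>0$, the following problem is PPAD-hard. The input is a dimension $p$ and $n$ points of $\mathbb Q^p$ in general position, for which (1) is promised to have a solution. The task is to find a shape matrix $V$ with*
$$\big\|p\,\widehat C(V)/Tr(\widehat C(V))-I_p\big\|\le n^{-\varepsilon}.$$

The hardness therefore already appears at accuracies much coarser than $n^{-1/2}$.

## 5. Circuits made of point configurations

It is convenient to treat iterates and approximate solutions together.

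**Definition 2.** A *$\delta$-orbit* is a sequence of shape matrices such that, for some $\lambda_k>0$,
$$(1-\delta^2)V_{k+1}\preceq\lambda_kT_F(V_k)\preceq(1+\delta^2)V_{k+1}.$$
We write $\theta_a(k)=\log[V_k]_{aa}$.

The first step is to add up the effects of several configurations. Let $G_1,\dots,G_J$ be finitely supported distributions on $\mathbb R^p$, $p\ge2$. For $\gamma_j\ge0$ and $\beta\in\mathbb R^p$, put
$$\Psi=\sum_j\gamma_jr^{G_j}-\beta,\qquad B=1+\sum_j\gamma_j+\max_a|\beta_a|.$$
For $0<\kappa\le1/(8\sqrt p)$, let $\Lambda=8p/\kappa^2$ and define a restoring field by
$$\omega_a(\theta)=12B\sum_bw(\theta_b-\theta_a),\qquad w(s)=\frac{2\kappa^2e^s}{1+\kappa^2e^s}-\frac{2\kappa^2e^{-s}}{1+\kappa^2e^{-s}}.$$
The function $w$ is odd and increasing, and $|w(s)|,|w'(s)|\le4\kappa^2e^{|s|}$.

Below, $M$ denotes bounds that are polynomial in $p$, $B$, $1/\kappa$ and the size of the configurations. By their size we mean the total number of atoms, their largest norm, and the inverse of the least distance between atoms of the same $G_j$.

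**Proposition 1.** *For every $0<\delta\le1/M$ there is a nonempty weakly open set $\mathcal N$ such that the following hold for $F\in\mathcal N$.*

*(a) The map $\bar T_F$ sends the compact convex set $\mathcal K$ of shape matrices with $\mathrm{cond}(V)\le2\Lambda$ into its interior. Every $\delta$-orbit enters $\mathcal K$ and stays there.*

*(b) Along every $\delta$-orbit and for all large $k$, the correlations of $V_k$ are $O(M\delta)$ and*
$$\theta(k+1)=\theta(k)+\delta\{\Psi(\theta(k))+\omega(\theta(k))+O(M\delta)\}, \tag{6}$$
*up to a common shift of the coordinates. This holds for all $k\ge0$ if $V_0\in\mathcal K$ has correlations at most $\delta$ in absolute value.*

*Suppose also that the atoms and $\kappa$ are rational, and that the other parameters can be approximated in polynomial time. Then, for every $n\ge M/\delta^2$, one can compute $n$ rational points in general position whose empirical distribution satisfies (a) and (b), in time polynomial in $n$ and the input length.*

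Each configuration in $\Psi$ acts on all the coordinates that it involves. The second step uses Lemma 2 to keep only one of these actions.

**Definition 3.** A *network* on the nodes $0,\dots,m$ is a field $\Phi$ with $\Phi_0=0$ and
$$\Phi_b=\sum_j\gamma_{bj}r_b^{G_{bj}}-\beta_b,\qquad\gamma_{bj}\ge0,$$
where each node $b\ge1$ has its own finitely supported distributions $G_{bj}$.

It is *confining* if there are constants $c_0,C_0>0$ and integer depths $\ell_b\geq 0$, with $\ell_0=0$, such that each $b\ge1$ has a nonempty set $I_b$ of nodes of smaller depth with
$$\Phi_b\le-c_0\ \text{ if }\ \theta_b\ge\max_{a\in I_b}\theta_a+C_0,\qquad \Phi_b\ge c_0\ \text{ if }\ \theta_b\le\min_{a\in I_b}\theta_a-C_0.$$

We put $\mu_b=(C_0+1)\ell_b$ and regard $\Phi$ as a function of $u_b=\theta_b-\theta_0$.

**Proposition 2.** *Let $\Phi$ be confining, $0<\eta\le\min(c_0,1)$ and $p=2m+2$. For every sufficiently small $\delta$ there is a set $\mathcal N$ as in Proposition 1 such that every $\delta$-orbit satisfies, for all large $k$ and $b=1,\dots,m$,*
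$$|u_b(k)|\le\mu_b+3,\qquad |u_b(k+1)-u_b(k)-\delta\Phi_b(u(k))|\le\delta\eta. \tag{7}$$
*Every $u$ with $|u_b|\le\mu_b$ is attained by a diagonal starting value having a neighbourhood from which (7) holds for all $k\ge0$.*

The third step is to build networks from gates. Let $\sigma(s)=\frac12\tanh(s/2)$, so that $\sigma(\theta_a-\theta_b)=q_b/(q_a+q_b)-\frac12$. By (5) and Lemma 3, the following are admissible choices of $\Phi_b$, with inputs $a$ and $c$.

1. *Sum gate:* $q_b/(q_b+\lambda q_a+\lambda'q_c)-\frac12$, where $\lambda,\lambda'\ge0$ are not both zero. The case $\lambda=1,\lambda'=0$ is a *copy gate*.
2. *Mean gate:* $\sigma(\theta_a-\theta_b)+\sigma(\theta_c-\theta_b)$.
3. *Inverting gate:* $\sigma(\theta_c-\theta_b)+\varepsilon_0\{r_b^{G^*}(\theta)-r_b^{G^*}(0)\}$, where $\varepsilon_0>0$ is a small absolute constant.

A *circuit* is a finite sequence of gates whose inputs are node $0$, the nodes $1,\dots,d$, or earlier gates.

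**Lemma 4.** *Every gate satisfies the confinement inequalities with respect to its inputs. It has a unique zero in $\theta_b$, at which $\partial\Phi_b/\partial\theta_b<0$. Setting all gates of a circuit to zero therefore determines smooth functions $u_b=X_b(u_1,\dots,u_d)$. These functions are dense in $C^1([-5,5]^d)$.*

## 6. Conclusions

The rank iteration has no general convergence theorem, and uniqueness of the solution does not restore one. Unless every problem in PPAD can be solved in polynomial time, no algorithm approximates the rank equation efficiently for all data sets in growing dimension. A guarantee for the fully iterated estimator must therefore restrict the dimension or the distribution. The sign estimator needs no comparable restriction.

These are worst-case results, and they leave the elliptical theory of Taskinen et al. (2010) intact. Our examples have very large dimensions and sample sizes, and we do not know the least dimension in which convergence can fail. Theorem 2 also does not decide whether a particular robust start, such as Tyler's estimate, lies in its exceptional null set. Theorems 1 and 3 hold whatever start is used.

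## Appendix: Proofs of the results

PROOF OF (4) AND LEMMA 1. With $g(\mathbf y)=\mathbf y/|\mathbf y|_V$, we have
$$6t=-\sum_{i\ne j}g(\mathbf y_i)g(\mathbf y_j)^T.$$
Formula (4) follows from $-\mathbf y_1\mathbf y_2^T-\mathbf y_2\mathbf y_1^T=\mathbf y_1\mathbf y_1^T+\mathbf y_2\mathbf y_2^T-\mathbf y_3\mathbf y_3^T$ and its permutations.

(a) The coefficients in (4) are nonnegative by the triangle inequality. For the other claims we may take $V=I_p$. Each of the six terms then has norm at most one, and $\mathbf y/|\mathbf y|_{I_p+H}$ has bounded derivatives in $H$.

(b) Scale the triple to diameter one, and let $\mathbf y_1$ be its shortest side. Up to powers of $\mathrm{cond}(V)$, the gradients of $g$ at the long sides are $O(1)$, and its gradient at $\mathbf y_1$ is $O(1/\|\mathbf y_1\|)$. However, $g(\mathbf y_1)$ occurs only multiplied by
$$g(\mathbf y_2)+g(\mathbf y_3)=g(\mathbf y_2)-g(\mathbf y_2+\mathbf y_1)=O(\|\mathbf y_1\|).$$
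Hence $t$ has a bounded gradient in the points and is continuous at $\mathbf y_1=\mathbf 0$. The derivative of $g$ in $V$ is again odd, homogeneous of degree zero and smooth away from the origin, so the same argument applies to it.

(c) By continuity we may assume $\mathbf y_1\ne\mathbf 0$. With $\lambda=(l_1+l_3-l_2)/(2l_1)\in[0,1]$, formula (4) reads
$$3t=\frac{\lambda\mathbf y_2\mathbf y_2^T+(1-\lambda)\mathbf y_3\mathbf y_3^T}{l_2l_3}+\frac{l_2+l_3-l_1}{2l_1l_2l_3}\,\mathbf y_1\mathbf y_1^T.$$
The first numerator is positive semidefinite and equals $\mathbf y\mathbf y^T+O(\zeta)$.

If $V\succeq I_p$, then $l_2l_3\le1+C\zeta$, which gives the lower bound. If $V\preceq I_p$, then $l_i\ge\|\mathbf y_i\|$. Since $l_2+l_3-l_1\le2l_3$, the last term has norm at most $\|\mathbf y_1\|/\|\mathbf y_2\|\le C\zeta$. Both upper bounds follow. ∎

PROOF OF LEMMA 2. Put $z=e^{-\Delta/2}$. After standardization and rescaling, the light atom is at $z\mathbf e_b$ and the others are at $\pm j\mathbf e_a$. Within the line, the rank of $\pm j\mathbf e_a$ is $\pm(2j-1)\mathbf e_a/(2N)$. Expanding (3) in $s$ gives
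$$r_b^G=s\phi(z)+O(s^2),\qquad r_a^G=\mathrm{const}+s\psi(z)+O(s^2),$$
where
$$\phi(z)=\frac1{N^2}\Big(\sum_{j=1}^N\frac z{\sqrt{j^2+z^2}}\Big)^2,\qquad\psi(z)=\frac1{N^2}\sum_{j=1}^N\frac{(2j-1)j}{\sqrt{j^2+z^2}}.$$
The remainder bounds are uniform, with first derivatives, by Lemma 1(a).

The function $\phi$ is increasing and $\psi$ is decreasing. For $z\in[1/2,2]$, differentiation shows that $\phi'$ has exact order $N^{-2}\log^2N$, while $|\psi'|\le CN^{-2}\log N$. Take
$$\alpha_1=\frac{N^2\{\phi(1)-\phi(z)\}}{\log^2N},\qquad\alpha_2=\frac{N^2\{\psi(z)-\psi(1)\}}{\log^2N}.\qquad∎$$

PROOF OF LEMMA 3. Choose $N$ with $H=\sum_{j=2}^N1/j>48$. Put $v_0=1/2$ and $v_j=j$ for $1\le j\le N$. Place atom $0$ at $s(v_0\mathbf e_b+\mathbf e_a)$, and atom $j\ge1$ at $j\mathbf e_c+sv_j\mathbf e_b$. Give them the weights
$$m_0=s,\qquad m_1=H/2,\qquad m_2=\dots=m_N=1.$$
Normalizing the weights does not affect the sign to be computed.

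Let $l_{ij}$ be the $V$-distances between atoms, and put $\rho_i=\sum_{j\ne i}m_j(v_i-v_j)/l_{ij}$. Then $r_b=q_bs^2\sum_im_i\rho_i^2$. Only the distances to atom $0$ depend on $q_a$, so at $\theta=0$,
$$\frac{\partial r_b}{\partial\theta_a}=s^5\sum_{j=1}^Nm_j\frac{(\rho_0-\rho_j)(v_0-v_j)}{l_{0j}^3}.$$
As $s\to0$ we have $l_{ij}\to|i-j|$. It follows that $\rho_0-\rho_1\to H/4$, and that $\rho_0-\rho_j\to-(H/4+2j-3)$ for $j\ge2$. The sum therefore tends to
$$-\frac{H^2}{16}+\sum_{j=2}^N\frac{(H/4+2j-3)(j-1/2)}{j^3}\le-\frac{H^2}{16}+3H<0.$$
Any sufficiently small rational $s>0$ will do. ∎

PROOF OF PROPOSITION 1. Put $\zeta=\delta^2$. Let $Y$ consist of the vectors $(\mathbf e_a\pm\kappa\mathbf e_b)/\sqrt{1+\kappa^2}$ with $a\ne b$. Define weights
$$\pi(\mathbf y)=12B\delta\quad(\mathbf y\in Y),\qquad\pi(\mathbf e_a)=1-\delta\beta_a-24(p-1)B\delta.$$
Summing over $Y$ and the axes gives $\sum\pi(\mathbf y)\mathbf y\mathbf y^T=I_p-\delta\,\mathrm{diag}(\beta)$. We shall approximate
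$$\mathcal T(V)=\sum\pi(\mathbf y)\frac{\mathbf y\mathbf y^T}{|\mathbf y|_V^2}+\delta\sum_j\gamma_jT_{G_j}(V).$$

*The data.* We arrange that a random triple has the following description, up to a total error $O(\zeta)$ in the probabilities.

(i) With probability $\pi(\mathbf y)/Z$ it is $O(\zeta)$-thin along $\mathbf y$.

(ii) For each ordered triple of atoms of $G_j$, not all equal, it is a translate of that triple, up to a relative perturbation $O(\zeta)$, with probability $\delta\gamma_j/(3Z)$ times the product of the three masses.

Here $Z=p(1+O(B\delta))$ is the number that makes the probabilities add up to one.

The $n$ points lie in shells, with shell $i$ at distance about $L^i$ from the origin, where $L\ge M/\zeta$ is an integer. The first $J$ shells are clusters. Put $m_j=(\delta\gamma_j/(3Z))^{1/3}$. An atom $\mathbf g$ of $G_j$ with mass $v$ is represented by the points
$$L^j\mathbf e_0+\mathbf g+L^{-l}\mathbf e_0,\qquad l=1,\dots,\lfloor nm_jv\rfloor.$$
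Each later shell is a single point, either $L^i\mathbf e_a$ or $L^i(\mathbf e_a\pm\kappa\mathbf e_b)$.

A triple meeting several shells is thin along the direction of its outermost shell. A triple within the points representing one atom is thin along $\mathbf e_0$, unless it repeats one point three times, which has total probability $n^{-2}$. The remaining triples give (ii).

The fraction of triples within the first $J$ shells is at most $(\sum m_j)^3\le M\delta$, which is below the target for $\mathbf e_0$. The first $i$ points account for a fraction $(i/n)^3$ of all triples. Assigning directions to consecutive blocks of the later shells therefore meets each target in (i) up to $M/n$. For $n\ge M/\zeta$, all rounding errors together are $O(\zeta)$.

Every $F$ in a sufficiently small Prokhorov ball $\mathcal N$ around this empirical distribution also satisfies (i) and (ii). Indeed, observations from the two distributions can be coupled so that, except with probability $\zeta$, they differ by less than $\zeta$ times the least distance between data points.

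*Part (a).* Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $V$. Apply Lemma 1(c) to the thin triples, and $0\preceq t\preceq V$ to all others. Since $M\zeta\le\delta$, this gives
$$(1-B\delta)\lambda_-I_p\preceq3Z\,T_F(V)\preceq(1+B\delta)\lambda_+I_p. \tag{8}$$

Suppose that $\mathrm{cond}(V)\ge\Lambda$. Scale $V$ so that $\lambda_+=1$, and let $\mathbf v$ be a unit eigenvector for $\lambda_-$. Some coordinate of $\mathbf v$ has absolute value at least $p^{-1/2}$. For each $a$ we can therefore choose $\mathbf y_a\in Y$, proportional to some $\mathbf e_a\pm\kappa\mathbf e_b$, with $|\mathbf v^T\mathbf y_a|\ge0.9\kappa/\sqrt p$.

The long sides of a rescaled triple that is thin along $\mathbf y_a$ have $l_i^2\ge\Lambda\kappa^2/(4p)=2$. Also $\|\mathbf y_a-\mathbf e_a\|\le\kappa$, so that $\sum_a\mathbf y_a\mathbf y_a^T\succeq I_p/2$. By the last claim of Lemma 1(c), the upper factor in (8) improves by $3B\delta$, to $1-2B\delta$.

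Thus one step of a $\delta$-orbit multiplies the condition number by at most $1+3B\delta$, and by at most $1-B\delta/2$ if it was at least $\Lambda$. This proves (a).

*Part (b).* On $\mathcal K$, Lemma 1(a),(b) gives, in the $C^1$ norm,
$$3Z\,T_F(V)=\mathcal T(V)+O(M\delta^2)=\mathrm{diag}\big(1/[V^{-1}]_{aa}\big)+\delta E(V)+O(M\delta^2). \tag{9}$$
The map $E$ does not depend on $\delta$, and it is bounded by $M$ together with its first two derivatives. At a diagonal matrix, direct substitution gives $E(V)_{aa}/V_{aa}=\Psi_a(\theta)+\omega_a(\theta)$.

By (9), the correlations are $O(M\delta)$ after one step in $\mathcal K$. At such matrices, $1/[V^{-1}]_{aa}=V_{aa}(1+O(M\delta^2))$. Taking logarithms of the diagonal of (9) proves (6).

*Computation.* The coordinates above have polynomial bit length. The other parameters enter only through the rounded point counts, so approximations to them suffice.

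To obtain general position, add $s(i,i^2,\dots,i^p)^T$ to the $i$th point. The affine determinant of any $p+1$ points is a polynomial in $s$. Its coefficients have polynomial bit length, and its leading coefficient is a nonzero Vandermonde determinant. By Cauchy's root bound, a positive rational $s$ of polynomial bit length lies below all positive roots of all these polynomials. It can also be taken small enough to preserve (i) and (ii). ∎

PROOF OF PROPOSITION 2. Let $B_0\ge1$ bound each $|\beta_b|$ and, for each node, the sum of the coefficients of all configurations that vary in that coordinate. Put $\eta_1=\eta/(CB_0)$, with $C$ large.

Give each node $b$ a second coordinate $b'$. Embed $G_{bj}$ in $\mathbb R^p$ by keeping its coordinate $b$ on axis $b$ and moving every other coordinate $a$ to axis $a'$. Its unwanted actions then fall only on primed coordinates.

For each $b$, add the configuration of Lemma 2 with its line on axis $b$ and its light atom on axis $b'$. Give it the coefficient $KN^2/(s\log^2N)$, where
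$$K=C_1B_0/\eta_1,\qquad N=\lceil e^K\rceil,\qquad s=\eta_1/(KN^2),$$
and $C_1$ is a large constant. Cancel the constants of Lemma 2 through $\beta$. With $\Delta_b=\theta_{b'}-\theta_b$, the resulting field is
$$\Psi_b=\widetilde\Phi_b+K\alpha_2(\Delta_b)+O(\eta_1),\qquad\Psi_{b'}=-K\alpha_1(\Delta_b)+O(B_0). \tag{10}$$
Here $\widetilde\Phi_b$ is $\Phi_b$ with all arguments other than $\theta_b$ primed. The remainder bounds also hold for first derivatives.

This fixes $B$. With $\mu=\max_b\mu_b$, choose $\kappa$ so small that $48Bp\kappa^2e^{2\mu+8}\le\eta_1$. Apply Proposition 1, with $\delta$ so small that the error $O(M\delta)$ and the steps in (6) are at most $\eta_1/4$.

*The primed coordinates follow the unprimed ones.* By (6) and (10), one step changes $\Delta_b$ by
$$\delta\{-K(\alpha_1+\alpha_2)(\Delta_b)+\omega_{b'}-\omega_b+O(B_0)\}.$$
Since $w$ is increasing, $\omega_{b'}-\omega_b$ has the sign of $-\Delta_b$. For $C_1$ large, $|\Delta_b|$ therefore decreases by at least $\delta$ whenever $|\Delta_b|\ge\eta_1/2$. Eventually $|\Delta_b|\le\eta_1$ for all $b$, and this persists.

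From then on $K\alpha_2(\Delta_b)=O(\eta_1)$, because $\log N\ge K$. By Lemma 1(a), the step of each unprimed coordinate differs from $\delta(\Phi_b+\omega_b)$ by at most $\delta\eta/8$, apart from the common shift.

*The orbit becomes bounded.* Taking extrema over unprimed nodes, let
$$U^+=\max_b(\theta_b-\mu_b),\qquad U^-=\min_b(\theta_b+\mu_b),$$
so that $U^-\le\theta_0\le U^+$. Only nodes with $\theta_b-\mu_b\ge U^+-1$ can determine the next value of $U^+$.

For such a node, no coordinate exceeds $\theta_b+\mu+2$, so $\omega_b\le\eta_1\le\eta/8$. If $b\ne0$, then also $\theta_b\ge\max_{a\in I_b}\theta_a+C_0$, so $\Phi_b\le-c_0$. Hence $U^+$ grows by at most $\delta\eta/4$, and it falls by at least $\delta(c_0-\eta/4)$ if $\theta_0<U^+-1$. The symmetric statements hold for $U^-$.

If $U^+-U^->2$, then $\theta_0<U^+-1$ or $\theta_0>U^-+1$, and so $U^+-U^-$ falls by at least $\delta c_0/2$. Eventually $U^+-U^-\le3$, and this persists. Then $|u_b|\le\mu_b+3$ and $|\omega_b|\le\eta_1$, which proves (7).

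A diagonal start with $\Delta=0$ and $|u_b|\le\mu_b$ lies in the interior of all the invariant sets used above. This proves the last claim. ∎

PROOF OF LEMMA 4. The sum and mean gates are strictly decreasing in $\theta_b$, with zeros $q_b=\lambda q_a+\lambda'q_c$ and $q_b=\sqrt{q_aq_c}$. A zero of the inverting gate satisfies $|\sigma(\theta_c-\theta_b)|\le\varepsilon_0$. For small $\varepsilon_0$, Lemma 1(a) shows that $\partial\Phi_b/\partial\theta_b<0$ on this interval, so the zero is unique. Confinement is immediate for all three gates, and smoothness follows from the implicit function theorem.

Write the zero of the inverting gate as $q_b=\Gamma(q_c,q_a)$. The function $\Gamma$ is smooth and homogeneous of degree one, with $\Gamma(1,1)=1$. By Lemma 3, its derivative in the second argument at $(1,1)$ is some $-\gamma<0$. Thus
$$\Gamma\Big(v,\ v+\frac{v'}{\gamma j}\Big)=v-\frac{v'}j+O(j^{-2}),$$
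in $C^1$ on compact sets of positive $(v,v')$. Applying this operation $j$ times with $v'$ fixed approximates $v-v'$ in $C^1$ on compact subsets of $\{v>v'>0\}$.

Set $q_0=1$, and let $\mathcal S$ be the set of positive functions on the cube that are $C^1$ limits of circuit outputs $e^{-X_b}$. It contains $1,q_1,\dots,q_d$. It is closed under positive linear combinations, square roots, and differences that are positive. Hence every positive member of the closure $\mathcal L$ of the linear space $\mathcal S-\mathcal S$ belongs to $\mathcal S$.

The space $\mathcal L$ contains $(1+\sum_a\lambda_aq_a)^{1/2}$ for all $\lambda_a\ge0$. Differentiating in $\lambda$ at zero shows that it contains every monomial in $q_1,\dots,q_d$. It is therefore the whole of $C^1$. Taking logarithms finishes the proof. ∎

PROOF OF THEOREM 1. After rescaling time, assume $|f_b|\le0.05$ on the ball of radius 2. Choose $0<\varsigma<1$ such that $\xi^Tf(\xi)<0$ whenever $|\,\|\xi\|-1|\le\varsigma$. Let $\chi$ be a smooth cutoff equal to one on the unit ball and zero outside radius $1+\varsigma$. Put
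$$\tilde f_b=\chi f_b-(1-\chi)\sigma(\xi_b).$$
Then $\xi^T\tilde f(\xi)<0$ for $\|\xi\|\ge1-\varsigma$. Moreover $|\tilde f_b+\sigma(\xi_b)|\le0.05+\sigma(2)<0.45$, so there are $C^1$ functions $g_b$ with
$$\tilde f_b(\xi)=\sigma(-\xi_b)+0.9\,\sigma(g_b(\xi)-\xi_b).$$
By Lemma 4, choose a circuit with gates $o(1),\dots,o(d)$ such that $X_{o(b)}$ is close to $g_b$ in $C^1([-5,5]^d)$. Let $\hat f$ be the field obtained by replacing $g_b$ with $X_{o(b)}$. It can be made as close to $\tilde f$ as we wish.

Complete the network by giving the *state nodes* $b=1,\dots,d$ the fields
$$\Phi_b=\nu\{\sigma(\theta_0-\theta_b)+0.9\,\sigma(\theta_{o(b)}-\theta_b)\}, \tag{11}$$
where $\nu>0$ is small. For $|u_b|\ge4$, this field points towards zero and has size at least $0.03\nu$. The network is therefore confining, with $I_b=\{0\}$ for state nodes, and the bounds $\mu_b$ do not depend on $\nu$. Apply Proposition 2 with $\eta$ much smaller than $\nu$. Eventually (7) holds and $\xi=(u_1,\dots,u_d)$ stays in $[-5,5]^d$.

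Choose tolerances $\rho_b>0$ for the gates, in reverse order. Given $\rho_b$, compactness and Lemma 4 provide $c_b>0$ and tolerances for the earlier gates with the following property. If each earlier gate $a$ has $|u_a-X_a(\xi)|\le\rho_a$, and $|u_b-X_b(\xi)|\ge\rho_b/2$, then $\Phi_b$ points towards $X_b(\xi)$ and $|\Phi_b|\ge c_b$.

In one step, $X_b(\xi)$ changes by at most a fixed multiple of $\delta(\nu+\eta)$. For small $\nu,\eta,\delta$, each gate in turn therefore comes within its tolerance and stays there. From then on,
$$\xi(V_{k+1})=\xi(V_k)+h\{\tilde f(\xi(V_k))+\mathbf d_k\},\qquad h=\delta\nu.$$
The errors $\mathbf d_k$ can be made uniformly as small as desired by choosing the circuit, the tolerances, $\nu$, $\eta$ and $\delta$, in this order.

Since $\xi^T\tilde f$ is bounded away from zero on the part of the cube where $\|\xi\|\ge1-\varsigma$, the sequence enters the unit ball and stays there. On the ball $\tilde f=f$, and the discrete Gronwall inequality gives the claimed approximation.

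Finally, for $\|\xi\|<1$, the vector with gate values $u_b=X_b(\xi)$ satisfies $|u_b|\le\mu_b$, by confinement and induction on depth. All the estimates hold from $k=0$ in a neighbourhood of the corresponding diagonal start. Let $\mathcal V$ be the union of these neighbourhoods, intersected with $\{\|\xi\|<1\}$. ∎

PROOF OF THEOREM 2. Use the preceding construction with $d=2$, $\tau=2$ and
$$f(\xi)=(1/4-\|\xi\|^2)\,\xi+(-\xi_2,\xi_1)^T.$$
The only zero of $\tilde f$ is the origin. Up to the time rescaling, its derivative there has eigenvalues $1/4\pm i$. For a sufficiently accurate circuit, every zero of $\hat f$ therefore satisfies $\|\xi\|<1/8$, and $D\hat f$ has there a nonreal pair of eigenvalues with positive real part.

*The spectrum at a solution.* We use a standard perturbation fact. Let $P,Q,R,A$ and $A^{-1}$ stay bounded as $s\to0$. Then the eigenvalues of
$$\begin{pmatrix}sP&sQ\\R&A\end{pmatrix}$$
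are those of $A$, up to $o(1)$, together with $s$ times those of $P-QA^{-1}R$, up to $o(s)$. We apply this three times, in the order in which the parameters were chosen.

First take $s=\nu$, and consider $D\Phi$ at a zero of $\Phi$, split into state and gate coordinates. The block $A$ is triangular with negative diagonal, and $P-QA^{-1}R=D\hat f$. For small $\nu$, the matrix $D\Phi$ thus has one nonreal pair in the open right half-plane and all other eigenvalues in the open left half-plane. Fix such a $\nu$.

Next let $\eta\to0$ and take $s=1/K$. A solution is a constant orbit, so by (7) its vector $u$ approaches the zero set of $\Phi$. Let $\mathcal J$ be the Jacobian of $\Psi+\omega$ there, in the coordinates $(u,\Delta)$. By (10) and $K\alpha_2'=O(1)$, the blocks of $\mathcal J/K$ satisfy
$$P=D\Phi+o(1),\quad Q=O(1),\quad R=O(1/K),\quad A=-\mathrm{diag}(\alpha_1'(\Delta_b))+O(1/K).$$
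Hence $\mathcal J$ has the same spectral property for small $\eta$, uniformly over the possible positions of the solution. Fix such an $\eta$.

Finally take $s=\delta$, with the diagonal log-ratios and the correlations as coordinates. The correlations of a solution are $O(\delta)$. By (9),
$$D\bar T_F-I=\begin{pmatrix}\delta\mathcal J+O(\delta^2)&O(\delta)\\O(\delta)&-I+O(\delta)\end{pmatrix}.$$
For small $\delta$, the derivative $D\bar T_F$ at every solution, for every $F\in\mathcal N$, therefore has one nonreal pair of eigenvalues outside the unit circle. All its other eigenvalues are strictly inside.

*Uniqueness.* It follows that $\det(I-D\bar T_F)>0$ at every solution. All solutions lie in the convex set $\mathcal K$, which is mapped into its interior. The Brouwer degree of $V\mapsto V-\bar T_F(V)$ on $\mathcal K$ is one, and each solution contributes $+1$. So there is exactly one solution $V^*$, and $\|\xi(V^*)\|<1/4$ for small $\eta$.

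*The distribution, and parts (a) and (c).* Choose $V_0\in\mathcal V$ with $\|\xi(V_0)\|=1/2$. Finite normal mixtures are weakly dense, so $\mathcal N$ contains one, say $F_1$. For small $s>0$, the mixture
$$F=(1-s)F_1+s\,N(\mathbf 0,s^{-2}V_0)$$
belongs to $\mathcal N$, and its normalized covariance matrix is close to $V_0$. Almost surely, for all large $n$, the empirical distribution lies in $\mathcal N$. This proves (a).

Likewise, the normalized sample covariance matrix eventually lies in $\mathcal V$ and has $1/4<\|\xi\|<3/4$. For times in $[1,2]$, the flow maps the closed annulus $1/4\le\|\xi\|\le3/4$ into a compact subset of its interior. By Theorem 1 with small $\varepsilon$, the orbit returns to the annulus infinitely often. It cannot converge, because any limit would be $V^*$. This proves (c).

*Part (b).* We use the stable manifold argument familiar from Lee et al. (2019). The points whose forward orbits stay near the hyperbolic fixed point $V^*$ lie on a Lipschitz graph of codimension two. Every convergent orbit eventually meets this null set. It remains to show that preimages of null sets under the sample map are null. The map is real analytic, so it suffices that its Jacobian determinant is nonzero at $V=I_p$.

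This determinant is an analytic function of the data on the connected set of $n$-tuples of distinct points. At the standard normal distribution, $D\bar T_F(I_p)$ is $2/(p+2)$ times the identity (Taskinen et al., 2010, proof of Theorem 3). By the law of large numbers, for every large $n$ the determinant is nonzero for some data set. It is then nonzero for almost every data set, which proves (b). ∎

PROOF OF THEOREM 3. We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022). An instance has $v$ variables, each the output of exactly one constraint. One must assign them values in $\{0,1,\bot\}$ so that the following rules hold.

- A NOR constraint has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY constraint has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

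Let $[\,\cdot\,]$ denote truncation to $[-1,1]$. Represent a NOR output by the function $[-4\max(\xi_1,\xi_2)]$, and the PURIFY outputs by $[8\xi_1+2]$ and $[8\xi_1-2]$. Suppose that real values of the variables agree with these functions of their inputs up to $1/4$. Read values at least $\log2$ as $1$, values at most $-\log2$ as $0$, and all others as $\bot$. Both rules are then satisfied.

*The network.* Let $\Theta(y)$ be the zero in $\xi$ of $\sigma(-\xi)+0.9\,\sigma(y-\xi)$. It is continuous and strictly increasing, and its range contains $[-1,1]$. By Lemma 4, for each of the three functions above there is a fixed circuit with output $X$ such that $\Theta(X)$ approximates the function within $1/8$ on $[-5,5]^2$. By continuity, its atoms may be taken rational.

For each variable, use a state node (11) with $\nu=1$ and its own copy of the appropriate circuit. Connect node $0$ and each state node to their readers through balanced binary trees of copy gates. In particular, $\theta_0$ in (11) is replaced by a leaf of the tree of node $0$, and this leaf forms $I_b$.

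The network has $O(v)$ nodes and depth $O(\log v)$. Each node is involved in boundedly many configurations, all taken from a fixed finite list. It is confining, and $c_0,C_0,B_0$ are constants.

*The size of the data.* Apply Proposition 2 with $\eta=c/\log v$, where $c$ is a small constant. In its proof we then have $K=O(\log v)$ and $\mu=O(\log v)$. Hence $N$, $1/s$, $B$, $1/\kappa$, $M$ and $1/\delta$ can all be taken polynomial in $v$. Choose a polynomially bounded $n\ge M/\delta^2$ with $n^{-\varepsilon}\le\delta^2$.

Proposition 1 produces $n$ rational points in general position in polynomial time. By its part (a) and Brouwer's theorem, (1) has an exact solution.

*Decoding.* Let $V$ satisfy the inequality in the theorem. The constant sequence $V$ is a $\delta$-orbit, so (7) gives $|\Phi_b(u)|\le\eta$ for every node.

Each copy gate has error $O(\eta)$, so each leaf differs from its root by $O(c)$. By (11), the state values lie in $[-5,5]$. The three circuits are fixed, and each of their gates is confining with a unique zero. By compactness and induction through the gates, their errors therefore tend to zero with $c$, uniformly over instances.

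For small $c$, each state value is thus within $1/4$ of the prescribed function of its inputs. Comparing the ratios $V_{bb}/V_{00}$ with $2$ and $1/2$ solves the Pure-Circuit instance. ∎
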